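# Trading Lookahead for Delay: The Geometry of Winning Latencies in ω-Regular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ω-regular games in which a single controller, using deterministic strategies, has a separate constant latency on each sensor and actuator. Positive latencies are delays and negative ones are lookaheads, so games under delayed control and delay games are one-dimensional cases. Our main result is that the set of winning latency vectors lies within a computable distance of a cone. Consequently, the set of tolerable delay vectors has a computable finite description, and every sentence that quantifies the latencies independently is decidable. Moreover, the lookahead needed on one channel to compensate for a delay $d$ on another is either infinite for all large $d$, or equal to $\rho d+O(1)$ for a computable real $\rho\ge0$. This exchange rate can be irrational, and whether it is at most $1$ is undecidable. Finally, we characterize the sets obtained from the cones by fixing two coordinates to $1$ and $-1$. They are exactly the closed, downward-closed sets whose rational non-members are recursively enumerable.

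## 1 Introduction

Reactive synthesis treats the construction of a controller as an infinite game against an environment. In the classical setting of Büchi and Landweber [3], the controller learns each input at the moment it occurs, and her outputs take effect at once.

Real controllers work under less uniform conditions. A cooperatively driving car reads its wheel sensors immediately, receives camera data late, and hears from other cars later still. Its brakes respond with a lag of their own. Its map, on the other hand, describes the road in advance. A designer therefore needs to know which combinations of latencies admit a correct controller, and how much foresight on one channel makes up for slowness on another. The two established models each describe the information flow by a single number.

**Games under Delayed Control.** In the games of Chen et al. [4], all observations reach the controller with the same delay. For safety games, they conjectured that some exponential delay is *decisive*: a controller who tolerates it tolerates every delay. Fränzle, Winter, and Zimmermann [6] proved this conjecture and extended it to parity conditions (see also the journal version with Kröger [5]). They also showed that winning under every delay is PSpace-complete for safety and ExpTime-complete for parity conditions.

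**Delay Games.** In delay games, the player producing the outputs has the same lookahead on all inputs. For ω-regular conditions, Hosch and Landweber [10] showed how to decide whether some lookahead suffices. Holtmann, Kaiser, and Thomas [9] gave a doubly-exponential bound on the necessary lookahead, and Klein and Zimmermann [11] a tight exponential one. The results of [6] rest on a translation between the two models.

With one parameter, monotonicity reduces everything to finding a threshold. With one delay and one lookahead, monotonicity says only that the required lookahead is a nondecreasing function of the delay. Hardcoding the delay into the winning condition causes an exponential blowup, so one might expect this function to grow very fast. We show that it cannot.

**Our Contributions.** We give each channel its own latency and study the set $W$ of latency vectors under which the controller wins. Throughout, winning conditions are ω-regular, latencies are constant during a play, and there is one controller, whose strategies are deterministic. Any number of channels may be kept at latency zero.

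Our main result (Theorem 1) states that these games are invariant under a change of time scale, up to an additive error. For every game there are a closed cone $C$ and a computable constant $K$ such that, for all latency vectors $x$,
$$x+K\mathbf 1\in C\ \Longrightarrow\ x\in W\ \Longrightarrow\ x-K\mathbf 1\in C .$$
In dimension one, this yields the existence of decisive delays and lookaheads, though with weaker bounds than those of [6, 11]. In higher dimensions, it has the following consequences.

- One can compute a finite description of all tolerable delay vectors. One can also decide every sentence that quantifies the latencies independently, such as "every delay on this channel is compensated by some lookahead on that one" (Theorem 2).
- If all other latencies are fixed, the lookahead needed to compensate for a delay $d$ is bounded, or $\rho d+O(1)$ with $\rho>0$, or eventually infinite. It is decidable which case holds, and $\rho$ can be computed to any precision (Theorem 3).

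We then show that the cones can be complicated. The exchange rate $\rho$ can be $(3+\sqrt5)/2$ (Theorem 4). The sections of the cones at $(1,-1)$ are exactly the downward-closed, effectively closed sets (Theorem 5). It follows that one cannot decide whether lookahead $d$ always compensates for delay $d$, even for safety conditions (Theorem 6). Finally, $K$ has no elementary bound in general (Theorem 7). However, if only sensor latencies vary, then winning under every delay remains ExpTime-complete with an exponential decisive delay, even in the presence of undelayed sensors (Theorem 8).

**Related Work.** Cutting plays into blocks and comparing blocks by their effect on an automaton is the method of [9, 11]. Nested equivalences on blocks are used by Winter and Zimmermann [15] to decide whether a transition system has computable Skolem functions for a HyperLTL formula. These works ask whether *some* lookahead suffices. We use blocks to compare a game with itself at different time scales, which preserves the ratios between latencies. Berwanger and van den Bogaard [2] study multiplayer games with bounded monitoring delays. Combinations of prediction and delay have been studied for linear-quadratic control [16]. We know of no earlier description of the winning latency vectors of ω-regular games in more than one dimension.

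## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$ and $\mathbf 1=(1,\dots,1)$. Vectors are compared and rounded componentwise. A *cone* is a possibly empty set of real vectors that is closed under multiplication by positive reals. It need not be convex.

### 2.1 Games with Latencies

The players are controller (she) and environment (he). A *game* $\mathcal G$ consists of the following.

- A finite set of *tracks*, each with a finite alphabet. A track is either a *sensor*, written by environment, or an *actuator*, written by controller.
- A set $F$ of *free* tracks. The other tracks are *synchronous*.
- An ω-regular winning condition $L\subseteq\Sigma^\omega$, where $\Sigma$ is the product of the track alphabets.

A *cell* is a pair $(i,p)$ of a track and a position $p\in\mathbb N$. A *latency vector* is an $x\in\mathbb Z^F$, and we put $x_i=0$ for synchronous $i$. Under $x$, an actuator cell $(j,p')$ *sees* a sensor cell $(i,p)$ if
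$$p+x_i+x_j\le p'.$$
A *strategy under $x$* determines the letter in each actuator cell as a function of the letters in the sensor cells it sees. It is *winning* if the resulting word lies in $L$ for every content of the sensors. We write $W=W(\mathcal G)$ for the set of latency vectors under which controller has a winning strategy.

**Example 1.** Take one free sensor and one synchronous actuator. Latency $-k$ gives the delay game $\Gamma_k(L)$ of [6], with controller as Player $O$. Latency $\delta/2+1$ gives a game under delayed control with delay $\delta$, if $L$ is the set of action sequences that induce winning plays.

**Remark 1.**

1. A winning strategy remains available if actuator cells are allowed to see more. In particular, $W$ is downward-closed.
2. Assign the time $p+x_i$ to a sensor cell $(i,p)$ and the time $p-x_j$ to an actuator cell $(j,p)$. Let the players fill the cells in order of time, sensors first in case of a tie. Since controller can recompute her earlier moves, $x\in W$ if and only if she wins this game of perfect information. When environment fills a sensor cell in it, he knows precisely the actuator cells that do not see that cell.

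### 2.2 ω-Automata

The condition $L$ is given by a deterministic parity automaton $\mathcal A$ with colored states. A run is accepting if the greatest color occurring infinitely often is even [7]. The size $|\mathcal G|$ includes the transition table of $\mathcal A$. We call $L$ a *safety condition* if every word outside $L$ has a prefix with no extension in $L$.

The *profile* of $w\in\Sigma^+$ maps each state to the state reached from it by reading $w$, together with the greatest color entered on the way. There are finitely many profiles, and the profile of $ww'$ is determined by those of $w$ and $w'$. Whether $w_0w_1w_2\cdots\in L$ depends only on the sequence of profiles of the $w_b$.

**Lemma 1.** *Given $\mathcal G$, $i\in F$, and $a\in\mathbb Z$, one can construct a game with free tracks $F\setminus\{i\}$ that controller wins under $x$ if and only if she wins $\mathcal G$ under $x$ extended by $x_i=a$. In particular, given $\mathcal G$ and $x$, it is decidable whether $x\in W$.*

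*Proof.* Make $i$ synchronous, and let every track start with some dummy letters that the winning condition ignores. Track $i$ gets $|a|+a$ of them if it is a sensor and $|a|-a$ if it is an actuator. Every other track gets $|a|$. The relation "sees" between the remaining cells is unchanged, and an automaton can undo the shifts with a finite buffer. Fixing all free tracks in this way leaves a classical game, which can be solved by [3]. ∎

## 3 From Games with Latencies to Block Games and Back

We first round latencies to whole blocks, which costs an additive error. We then show that the block length can be changed without affecting the winner.

**Transformation 1.** Fix $v\in\mathbb Z^F$ and $n\ge1$. Block $b\in\mathbb N$ consists of the positions $bn,\dots,bn+n-1$.

Group the tracks into $r=|F|+1$ *slots*: one for each free track, and one containing all synchronous tracks. The *offset* of a slot is $v_i$ for a free sensor $i$, $-v_j$ for a free actuator $j$, and $0$ for the synchronous slot. Number the slots, independently of $n$, so that their offsets satisfy $t_1\le\dots\le t_r$.

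The *block game* $B_n(v)$ is a game of perfect information with winning condition $L$. It has one *phase* $(b,k)$ for each block $b$ and slot $k$, and the phases are played in the lexicographic order of $(b+t_k,k)$. In phase $(b,k)$, the cells of slot $k$ in block $b$ are filled by their owners from left to right, sensors first at each position.

The order of the phases does not depend on $n$. The phases $(b,1),\dots,(b,r)$ occur in this order, possibly interleaved with phases of other blocks.

**Lemma 2.** *If $n(v+\mathbf 1)\in W$, then controller wins $B_n(v)$. If she wins $B_n(v)$, then $n(v-\mathbf 1)\in W$.*

*Proof.* By Remark 1, it suffices to compare when an actuator cell $(j,p')$ sees a sensor cell $(i,p)$. In the block game, this means that $(i,p)$ is filled earlier. If both tracks are synchronous, the condition is $p\le p'$ in all three games. So let at least one of them be free, and put $a=v_i+v_j$.

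If $(j,p')$ sees $(i,p)$ under $n(v+\mathbf 1)$, then $p+na+n\le p'$. Hence $\lfloor p/n\rfloor+a<\lfloor p'/n\rfloor$, and $(i,p)$ is filled earlier in $B_n(v)$.

If $(i,p)$ is filled earlier in $B_n(v)$, then $\lfloor p/n\rfloor+a\le\lfloor p'/n\rfloor$. Hence $p+na-n\le p'$, and $(j,p')$ sees $(i,p)$ under $n(v-\mathbf 1)$. ∎

The point of the next lemma is that one number $N$ works for all $v$, although the number of partially filled blocks grows with $v$.

**Lemma 3.** *One can compute from $\mathcal G$ an $N\ge1$ such that, for all $v\in\mathbb Z^F$ and all integers $c,c'\ge1$, controller wins $B_{cN}(v)$ if and only if she wins $B_{c'N}(v)$.*

*Proof.* Let $T_r$ be the set of profiles, and let $T_k=2^{2^{T_{k+1}}}$ for $0\le k<r$. Put $N=|T_0|!$. Now fix $v$, and with it the numbering of the slots.

A *$k$-block* is a block of any positive length in which exactly the slots $1,\dots,k$ have been filled. We define its *type* $\operatorname{tp}(u)\in T_k$ by downward induction on $k$. The type of an $r$-block is its profile. For $k<r$, filling slot $k+1$ of a $k$-block $u$ is a finite game whose outcome is a $(k+1)$-block. We let $\operatorname{tp}(u)$ be the family of all $S\subseteq T_{k+1}$ such that controller can force the type of the outcome into $S$.

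*Step 1: types compose.* We claim that for each $k$ there is a binary operation on $T_k$ with $\operatorname{tp}(uu')=\operatorname{tp}(u)\cdot\operatorname{tp}(u')$ for all $k$-blocks $u,u'$. This holds for $k=r$. Let $k<r$ and assume it for $k+1$.

To fill slot $k+1$ of $uu'$, the players first fill it in $u$, producing some type $\alpha$, and then in $u'$, producing some type $\beta$. The outcome has type $\alpha\cdot\beta$. Therefore
$$S\in\operatorname{tp}(uu')\iff\bigl\{\alpha \bigm| \{\beta\mid\alpha\cdot\beta\in S\}\in\operatorname{tp}(u')\bigr\}\in\operatorname{tp}(u),$$
which proves the claim.

Let $e_n\in T_0$ be the type of the empty block of length $n$. Since $e_{n+1}=e_n\cdot e_1$, the sequence $(e_n)$ is periodic from an index at most $|T_0|$, with a period at most $|T_0|$. Hence $e_{cN}=e_{c'N}$.

*Step 2: types determine the winner.* Suppose that $e_n=e_{n'}$ and that $\tau$ is a winning strategy for controller in $B_n(v)$. She plays $B_{n'}(v)$ while simulating a play of $B_n(v)$ that is consistent with $\tau$. Between phases she maintains an invariant: the same phases have been completed in both plays, and every block has the same type in both. Initially this holds because $e_n=e_{n'}$.

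Let $(b,k+1)$ be the next phase. Let $u$ and $u'$ be the contents of block $b$ in the simulated and the actual play, respectively. Let $S$ be the set of types that block $b$ can have after this phase if the simulated play is continued according to $\tau$. Then $S\in\operatorname{tp}(u)=\operatorname{tp}(u')$.

So controller can play the actual phase in such a way that block $b$ receives a type $\alpha\in S$. Afterwards, she extends the simulated play by a phase that is consistent with $\tau$ and also produces $\alpha$. No other block changes, so the invariant is restored.

In the limit, the two plays have the same sequence of profiles. The simulated play is in $L$, and hence so is the actual one. ∎

From now on, let $K=3N$. This number is bounded by a tower of exponentials of height $O(|F|+1)$ over the size of $\mathcal A$.

**Lemma 4.** *Let $x\in\mathbb Z^F$ and let $c,c'\ge1$ be integers. If $cx\in W$, then $c'(x-(K-1)\mathbf 1)\in W$.*

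*Proof.* Let $v=\lfloor x/N\rfloor-\mathbf 1$. Then $cN(v+\mathbf 1)\le cx$, so controller wins $B_{cN}(v)$ by Lemma 2. By Lemma 3 she wins $B_{c'N}(v)$, so $c'N(v-\mathbf 1)\in W$ by Lemma 2. Finally, $N(v-\mathbf 1)\ge x-(3N-1)\mathbf 1$. ∎

## 4 Results

### 4.1 The Cone of a Game

Let $C=C(\mathcal G)\subseteq\mathbb R^F$ be the set of all limits of sequences $x^{(n)}/\lambda_n$, where $x^{(n)}\in W$ and the $\lambda_n$ are positive reals tending to infinity.

**Theorem 1.** *For every game $\mathcal G$, the set $C$ is a closed, downward-closed cone. The constant $K$, which is computable from $\mathcal G$, satisfies for all $x\in\mathbb Z^F$*
$$x+K\mathbf 1\in C\ \Longrightarrow\ x\in W\ \Longrightarrow\ x-K\mathbf 1\in C.$$

*Proof.* Rescaling the $\lambda_n$ shows that $C$ is a cone, and a diagonal argument shows that it is closed. If $y\le z=\lim x^{(n)}/\lambda_n$, then the vectors $x^{(n)}+\lfloor\lambda_n(y-z)\rfloor\in W$ witness $y\in C$.

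Suppose that $x+K\mathbf 1=\lim x^{(n)}/\lambda_n$. For large $n$ and $c=\lceil\lambda_n\rceil$, we have $c(x+(K-1)\mathbf 1)\le x^{(n)}$, so this vector is in $W$. Lemma 4 with $c'=1$ gives $x\in W$.

Suppose that $x\in W$. Lemma 4 with $c=1$ gives $c'(x-K\mathbf 1)\in W$ for all $c'\ge1$. Hence $x-K\mathbf 1\in C$. ∎

### 4.2 Decision Problems

A *box* is a product of sets, each of which is a singleton, $\mathbb N$, or $-\mathbb N$.

**Theorem 2.** *Let $\mathcal G$ be a game whose free tracks are numbered $1,\dots,f$ in any order.*

1. *Controller wins under every latency vector if and only if $K\mathbf 1\in W$. She wins under some latency vector if and only if $-K\mathbf 1\in W$.*
2. *The sets $W\cap\mathbb N^F$ and $(-\mathbb N)^F\setminus W$ can be computed from $\mathcal G$ as finite unions of boxes.*
3. *Given $\mathcal G$ and $\mathsf Q_1,\dots,\mathsf Q_f\in\{\forall,\exists\}$, it is decidable whether $\mathsf Q_1x_1\in\mathbb Z\,\cdots\,\mathsf Q_fx_f\in\mathbb Z\colon x\in W$.*

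*Proof.* 1. If $K\mathbf 1\in W$, then Lemma 4 gives $c'\mathbf 1\in W$ for all $c'\ge1$, so $W=\mathbb Z^F$. If $W\ne\emptyset$, then $-c\mathbf 1\in W$ for some $c\ge1$, and Lemma 4 gives $-K\mathbf 1\in W$. The converses are trivial.

2\. We use recursion on $f$, in the spirit of Valk and Jantzen [14]. Lemma 1 handles $f=0$. If $K\mathbf 1\in W$, then $W\cap\mathbb N^F=\mathbb N^F$. Otherwise, every vector in $W\cap\mathbb N^F$ has a coordinate in $\{0,\dots,K-1\}$. Each of the $fK$ ways of fixing such a coordinate yields a game with $f-1$ free tracks by Lemma 1.

Dually, either $W=\emptyset$, or $-K\mathbf 1\in W$ and every vector in $(-\mathbb N)^F\setminus W$ has a coordinate in $\{-K+1,\dots,0\}$.

3\. Let $\varphi(a)$ be the statement $\mathsf Q_2x_2\cdots\mathsf Q_fx_f\colon(a,x_2,\dots,x_f)\in W$. Each of its subformulas defines a downward-closed set. So its truth value does not change if the quantifiers are restricted to a subset of $\mathbb Z$ that is unbounded in both directions.

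Restrict them to $c\mathbb Z$ in the premise and to $c'\mathbb Z$ in the conclusion. Lemma 4 then yields
$$\varphi(ca)\ \Longrightarrow\ \varphi(c'(a-K+1))\qquad(a\in\mathbb Z,\ c,c'\ge1).$$
As in the first item, $\forall a\,\varphi(a)$ is thus equivalent to $\varphi(K)$, and $\exists a\,\varphi(a)$ to $\varphi(-K)$. Fix $x_1$ accordingly by Lemma 1, and continue with the new game and its own constant. ∎

### 4.3 The Exchange Rate

Consider a game with two free tracks. By Lemma 1, this covers games with any number of further tracks of fixed latency. For $d\in\mathbb N$, define
$$\ell_{\min}(d)=\min\{\ell\in\mathbb N\mid(d,-\ell)\in W\},\qquad\min\emptyset=\infty.$$
The *exchange rate* $\rho\in[0,\infty]$ is the least real $z\ge0$ with $(1,-z)\in C$, or $\infty$ if there is none.

**Theorem 3.** *Let $\mathcal G$ have two free tracks. If $\rho=\infty$, then $\ell_{\min}(d)=\infty$ for all $d\ge K$. Otherwise,*
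$$|\ell_{\min}(d)-\rho d|\le K(1+\rho)+1\quad\text{for all }d\in\mathbb N.$$
*It is decidable whether $\rho=0$ and whether $\rho=\infty$. A finite $\rho$ can be computed to any precision.*

*Proof.* If $\ell=\ell_{\min}(K)$ is finite, then Lemma 4 gives $c'(1,-\ell-K+1)\in W$ for all $c'\ge1$. Hence $\rho\le\ell_{\min}(K)+K$, which proves the first claim.

Let $\rho$ be finite and put $\ell=\lceil\rho(d+K)\rceil+K$. Then $(d,-\ell)+K\mathbf 1\le(d+K)(1,-\rho)\in C$, so $\ell_{\min}(d)\le\ell$ by Theorem 1. The same theorem gives $(d-K,-\ell_{\min}(d)-K)\in C$. For $d>K$, this implies $\ell_{\min}(d)+K\ge\rho(d-K)$, and for $d\le K$ that inequality is trivial. This proves the estimate.

Thus $\rho<\infty$ if and only if $\forall x_1\exists x_2\colon x\in W$, and $\rho=0$ if and only if $\exists x_2\forall x_1\colon x\in W$. Both are decidable by Theorem 2. If $\rho$ is finite, then $\ell_{\min}$ is computable by Lemma 1, and $\ell_{\min}(d)/d$ converges to $\rho$. The error bound is computable, because $\rho\le\ell_{\min}(K)+K$. ∎

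In particular, no game requires a lookahead of order $\log d$, $\sqrt d$, or $d^2$.

## 5 Refining the Picture: Which Cones Occur?

All constructions in this section let the players measure time. Take a synchronous actuator, a sensor $V$ with latency $d\ge1$, and a sensor $U$ with latency $-\ell\le0$. Both sensors carry bits. The *length* of an interval $[p,p']$ of positions is $p'-p$. Controller *certifies* the interval

- as *short* by writing at $p$ a guess that equals the bit of $U$ at $p'$;
- as *long* by writing at $p'$ a guess that equals the bit of $V$ at $p$.

**Remark 2.** If controller knows $p'$ when she is at $p$, she can certify an interval of length at most $\ell$ as short, and one of length at least $d$ as long.

Conversely, suppose that she marks a family of intervals with disjoint interiors. Then environment can prevent all false certifications, using the knowledge described in Remark 1. On $U$, he writes the negation of the latest shortness guess he knows. On $V$ at position $p$, he writes the negation of the first guess for a long interval after $p$, if he knows it. In an interval of length greater than $\ell$, or smaller than $d$, respectively, this is the relevant guess. Finitely many families can be handled at once by giving each its own bits.

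### 5.1 An Irrational Exchange Rate

**Theorem 4.** *There is a game with one synchronous actuator and two free sensors in which $\ell_{\min}(d)=\bigl\lceil\frac{3+\sqrt5}{2}\,d\bigr\rceil$ for all $d\ge1$.*

*Proof.* The game describes a server that needs time $d$ per job and has two clients, with periods $\ell$ and $\ell-d$. At each position, controller emits a subset of the events $a,b,c,e$. Let $a_0<a_1<\cdots$ be the positions of $a$, and similarly for the other events. She wins if the following ω-regular conditions hold.

1. Every event occurs infinitely often, and $c_{j+1}<e_j<c_{j+2}$ for all $j$.
2. In every nonempty prefix, the numbers of occurrences satisfy $\#b+\#c-\#a\in\{0,1\}$.
3. All $[a_j,a_{j+1}]$ and $[c_{j+1},e_j]$ are certified as long. All $[b_j,b_{j+1}]$ and $[c_j,e_j]$ are certified as short.

Splitting the intervals $[c_j,e_j]$ by the parity of $j$ gives five families as in Remark 2.

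Suppose that $(d,-\ell)\in W$, and let environment play as in that remark. In the resulting play,
$$a_{j+1}-a_j\ge d,\qquad b_{j+1}-b_j\le\ell,\qquad 0<c_{j+1}-c_j\le\ell-d.$$
Comparing the frequencies of the events by means of condition 2 gives
$$\ell>d\quad\text{and}\quad\frac1d\ge\frac1\ell+\frac1{\ell-d}.\tag{1}$$
For $\ell>d$, the second inequality reads $\ell^2-3\ell d+d^2\ge0$. So (1) is equivalent to $\ell\ge\frac{3+\sqrt5}2d$.

Conversely, assume (1), so that $\ell>2d$. Define $\theta\ge d$ by $1/\theta=1/\ell+1/(\ell-d)$. Controller chooses
$$a_j=\lceil j\theta\rceil,\qquad b_j=j\ell,\qquad c_j=j(\ell-d),\qquad e_j=c_j+\ell=c_{j+1}+d.$$
Condition 1 holds since $d<\ell-d$, and condition 3 can be met by Remark 2. On the positions $0,\dots,n$, we have
$$\#b+\#c-\#a=1+\Bigl\lfloor\frac n\ell\Bigr\rfloor+\Bigl\lfloor\frac n{\ell-d}\Bigr\rfloor-\Bigl\lfloor\frac n\ell+\frac n{\ell-d}\Bigr\rfloor\in\{0,1\}.\qquad∎$$

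### 5.2 The Sections of the Cones

Call a downward-closed set $X\subseteq\mathbb R^m$ *effectively closed* if it is closed and $\mathbb Q^m\setminus X$ is recursively enumerable.

**Theorem 5.** *For $m\ge0$ and $X\subseteq\mathbb R^m$, the following are equivalent.*

1. *$X$ is downward-closed and effectively closed.*
2. *There is a game with $m+2$ free tracks such that $X=\{z\in\mathbb R^m\mid(1,-1,z)\in C\}$.*

*The game can be computed from an enumerator for $\mathbb Q^m\setminus X$. It can be chosen to have a safety condition, one synchronous actuator, and $m+2$ free sensors.*

For $m=1$, the possible endpoints of $X$ are thus exactly the reals that can be computably approximated from above. This resembles Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts of finite type [8].

The implication from 2 to 1 is short. By Theorem 1 and the definition of $C$, a vector $y$ is in $C$ if and only if $\lfloor cy\rfloor-K\mathbf 1\in W$ for all integers $c\ge1$. Since $W$ is decidable, the rational vectors outside $C$ are recursively enumerable. Sections of $C$ are also closed and downward-closed.

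For the converse, fix $X$ as in item 1. Environment will try to prove that the last $m$ latencies, measured in units of $d$, lie outside $X$. He writes down a computation with one configuration per $d$ positions, and controller may point at a mismatch. This way of checking computations goes back to Alur and Dill [1]. Here, the computation must also measure the other latencies, even if environment spaces it unevenly.

**Witnesses.** A *witness* is a triple $(s,R,h)$ with $s\in\{-1,1\}^m$, an integer $R\ge3$, and positive integers $h_1,\dots,h_m$, such that the following vector $y$ is not in $X$:
$$y_i=\begin{cases}(R-3)/h_i&\text{if }s_i=1,\\-R/h_i&\text{if }s_i=-1.\end{cases}\tag{2}$$
The set of witnesses is recursively enumerable.

A word over $2^{\{0,\dots,m\}}$ *encodes* $(R,h)$ if exactly $R$ of its letters contain $0$ and, for each $i\ge1$, exactly $h_i+1$ contain $i$. For each $s$ there is a Turing machine $\mathcal M_s$ that never leaves the space of its input and has two properties:

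- it accepts only words encoding some $(R,h)$ such that $(s,R,h)$ is a witness;
- for each witness $(s,R,h)$, it accepts all sufficiently long words encoding $(R,h)$.

The machine moves all marks to the left end, runs a semi-decision procedure for witnesses, and rejects if it runs out of space.

**Tables.** A *table* is a finite sequence of *tiles*, numbered from $0$ and divided into rows. Each tile has a top symbol, a bottom symbol, and a set of *ticks* from $\{0,\dots,m\}$. It also records the kind of its row and whether it ends that row. Tile $0$ additionally carries a vector $s$. A table consists of the following rows, in this order.

- At least three *counting rows*, whose symbols are subsets of $\{0,\dots,m\}$. All top symbols of the first row are empty. The bottom symbol of each tile is the disjoint union of its top symbol and its ticks. Each counting row has exactly one $0$-tick. The first and the last counting row each have an $i$-tick for every $i$.
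- At least one *computing row*. In the first, the bottom word is the initial configuration of $\mathcal M_s$ on the top word. In the others, it is the successor configuration of the top word. The bottom word of the last computing row is accepting.
- One final row with arbitrary symbols.

Ticks occur in counting rows only. Nothing so far compares the lengths or the symbols of different rows, so the tables form a regular language.

We say that tile $n$ *fits* tile $n'$ if

- the bottom symbol of $n$ is the top symbol of $n'$,
- both or neither of them end a row, and
- if $n=0$, then $n'$ is the first tile of the second row.

**Lemma 5.** *Consider a table with $\Lambda$ tiles, $R$ counting rows, and $h_i+1$ many $i$-ticks for each $i\ge1$. Let $q\in\mathbb N$. Suppose that $n$ fits $n+q$ for $n=0$ and for all $n\le\Lambda-q-2$. Then all rows except possibly the final one have length $q$, we have $R\le q$, and $(s,R,h)$ is a witness.*

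*Proof.* The first row has length $q$, because $0$ fits $q$. By induction, the tiles up to number $\Lambda-2$ that end a row are exactly those congruent to $-1$ modulo $q$. Hence every row other than the first and the final one has length $q$, and its top word is the bottom word of the previous row.

As the unions are disjoint, ticks of the same kind lie in distinct columns. So $R\le q$, and the bottom word of the last counting row encodes $(R,h)$. The computing rows show that $\mathcal M_s$ accepts this word. ∎

**Transformation 2.** The game $\mathcal G(X)$ has one synchronous actuator and the free sensors $V,U,S_1,\dots,S_m$. We write their latencies as $(d,-\ell,x)$.

In addition to the bits used for certification, environment must write a *stretched table* on $U$. The tiles occupy consecutive nonempty intervals of positions, starting at $0$, and each tile is written at its first position. He flags the last position $E$ of the last tile. For $p\le E$, let $\iota(p)$ be the number of the tile occupying $p$.

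A tick is located at the first position of its tile. Within $[0,E]$, the sensor $S_i$ must carry a bit at each $i$-tick and a blank everywhere else.

An interval $[p,p']\subseteq[0,E]$ is a *defect* unless there is an $\eta\in\{0,1\}$ such that
$$\iota(p')-\iota(p)\equiv\eta\pmod 3\qquad\text{and}\qquad\iota(p)\text{ fits }\iota(p')-\eta.$$

Controller wins if environment does not produce this format, which includes the case that he never flags an end. She also wins if she passes one of the following tests, each of which uses its own bits.

- **(A)** She certifies $[0,E]$ as short.
- **(B)** For some $i\ge1$ and some $j$, her guess at the $j$-th $i$-tick equals the bit of $S_i$ at the $(j-s_i)$-th $i$-tick. She has separate guesses for different $i$.
- **(C)** The first interval she marks is a defect and is certified as both short and long.

Environment wins exactly if the play has a prefix, ending at the first flag, in a certain regular language. So this is an ω-regular safety condition.

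**Lemma 6.** *If $d\ge1$, $x\in\mathbb Z^m$, and $x/d\in X$, then controller wins $\mathcal G(X)$ under $(d,-d,x)$.*

*Proof.* In (A) and (B), controller guesses correctly whenever she sees the relevant bit. On $S_i$, she locates that bit by counting non-blank letters. At position $p$, she sees $U$ up to $p+d$ and thus knows whether $[p,p+d]$ is a defect. She marks and certifies the first such defect.

Suppose that she loses a play. Then the format is correct, $E>d$, and no interval of length $d$ is a defect. Let $\Lambda$, $R$, and $h$ be as in Lemma 5.

The function $p\mapsto\iota(p+d)-\iota(p)$ on $[0,E-d]$ changes by at most one in each step and is never congruent to $2$ modulo $3$. So there is a multiple $q$ of $3$ with
$$q\le\iota(p+d)-\iota(p)\le q+1\qquad(0\le p\le E-d).\tag{3}$$
Since there is no defect of length $d$, tile $\iota(p)$ fits $\iota(p)+q$ for all these $p$. Here $\iota(p)$ takes all values from $0$ to $\iota(E-d)\ge\Lambda-q-2$. Thus Lemma 5 applies, and the vector $y$ in (2) is not in $X$.

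Fix $i\ge1$, and let $p_0<\dots<p_{h_i}$ be the positions of the $i$-ticks. The first lies in row $1$ and the last in row $R$, so
$$(R-2)q<\iota(p_{h_i})-\iota(p_0)<Rq.$$
By (3), $\iota$ grows by at least $q$ on each subinterval of $[0,E]$ of length $d$. As $E>d$, it grows by at most $q+1$ on each subinterval of length at most $d$. Moreover, $R\le q$ gives $(R-3)(q+1)\le(R-2)q$. Consequently,
$$(R-3)d<p_{h_i}-p_0<Rd.\tag{4}$$

Controller failed (B), so she saw none of the relevant bits. This means that $x_i>p_j-p_{j-s_i}$ for all $h_i$ admissible values of $j$. Summing gives $h_ix_i>s_i(p_{h_i}-p_0)$, and (4) yields $x_i/d>y_i$ for either sign $s_i$.

So $y\le x/d\in X$, which contradicts $y\notin X$. ∎

**Lemma 7.** *If $z\notin X$, then $(1,-1,z)\notin C(\mathcal G(X))$.*

*Proof.* As $X$ is closed, we can pick $\varepsilon>0$ such that $z-3\varepsilon\mathbf 1\notin X$ and all $w_i=z_i-2\varepsilon$ are nonzero. Let $s_i$ be the sign of $w_i$, and let $h_i=\lceil R/|w_i|\rceil$. Choose $R\ge3$ so large that, for all $i$, both $s_i(R-3)/h_i$ and $s_iR/h_i$ are within $\varepsilon$ of $w_i$. The vector (2) is then at least $z-3\varepsilon\mathbf 1$, so $(s,R,h)$ is a witness.

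Let $q$ be a power of $3$ such that $q\ge R$, $q\ge2h_i$ for all $i$, and $\mathcal M_s$ accepts all words of length $q$ encoding $(R,h)$. For each $i\ge1$, choose an integer $g_i$ that is not divisible by $3$ and satisfies
$$(R-1)q/h_i\le g_i<Rq/h_i.$$
This is possible because the range has length at least $2$.

Put $i$-ticks on the tiles $0,g_i,\dots,h_ig_i$. With rows of length $q$, the first of them is in row $1$ and the last in row $R$. They lie in distinct columns, as $g_i$ is coprime to $q$ and $h_i<q$. Put one $0$-tick into each of the first $R$ rows, also in distinct columns. These choices extend to a table with rows of length $q$ in which $n$ fits $n+q$ whenever both tiles exist.

For an integer $u\ge1$, consider the latency vector $x^{(u)}=(d,-\ell,x)$ given by
$$d=qu,\qquad\ell=(q+1)u,\qquad x_i=s_ig_iu+1.$$
Environment stretches every tile of the table to $u$ positions. He defeats the three tests as follows.

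- The table has at least five rows, so $E>\ell$. He can therefore negate her guess in (A).
- The positions of the $i$-ticks satisfy $p_j-p_{j-s_i}=s_ig_iu<x_i$. So he knows each guess in (B) before writing the corresponding bit, and he negates it.
- By Remark 2, he can defeat (C) unless the marked interval has a length between $d$ and $\ell$. On such an interval, $\iota$ grows by $q$ or $q+1$, so it is not a defect.

Hence $x^{(u)}\notin W$ for all $u$.

The vectors $x^{(u)}/u$ converge to $v=(q,-q-1,s_1g_1,\dots,s_mg_m)$, and $s_ig_i/q\le w_i+\varepsilon<z_i$. So for a real $\lambda$ slightly greater than $q$, the vector $v$ is strictly below $\lambda(1,-1,z)$ in every coordinate. For large $u$, it follows that $x^{(u)}+K\mathbf 1\le u\lambda(1,-1,z)$. If $(1,-1,z)$ were in $C$, Theorem 1 would give $x^{(u)}\in W$, a contradiction. ∎

*Proof of Theorem 5.* It remains to check the section of $C(\mathcal G(X))$. If $z\in X$, then Lemma 6 gives $(d,-d,\lfloor dz\rfloor)\in W$ for all $d\ge1$, so $(1,-1,z)\in C$. Lemma 7 is the converse. ∎

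The case $m=0$ shows that Theorem 2.3 fails once two latencies are tied together. It also shows that the approximation in Theorem 3 cannot be improved to exact comparison with rational numbers.

**Theorem 6.** *For games with a safety condition, one synchronous actuator, and two free sensors, it is undecidable whether $\ell_{\min}(d)\le d$ for all $d\ge1$. It is also undecidable whether $\rho\le1$.*

*Proof.* Given a Turing machine, let $X\subseteq\mathbb R^0$ be empty if the machine halts on the empty input, and the one-point set otherwise. An enumerator for the complement of $X$, and hence $\mathcal G(X)$, can be computed from the machine.

If the machine does not halt, then Lemma 6 gives $\ell_{\min}(d)\le d$ for all $d\ge1$, and so $\rho\le1$. If it halts, then Lemma 7 gives $\rho>1$, and so $\ell_{\min}(d)>d$ for large $d$ by Theorem 3. ∎

### 5.3 The Size of the Constant

**Theorem 7.** *The constant $K$ in Theorem 1 cannot be replaced by an elementary function of $|\mathcal G|$, if the number of free tracks is unrestricted.*

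*Proof.* Satisfiability of first-order logic over finite words, with order and letter predicates, is not decidable in elementary time [13]. So the length of a shortest model has no elementary bound in the length of the sentence.

Let $\psi=\mathsf Q_1z_1\cdots\mathsf Q_mz_m\,\chi$ be a sentence in prenex form. We define a game with tracks $U,A_0,\dots,A_m$, of which only $A_0$ is synchronous. On $A_0$, controller writes a nonempty finite word $w$ and flags its end. For $i\ge1$, the track $A_i$ is an actuator if $\mathsf Q_i=\exists$ and a sensor otherwise. It assigns to $z_i$ the first position of $w$ that it marks, or $0$ if there is none.

Controller wins if she completes $w$, certifies $[0,|w|-1]$ as short against the sensor $U$, and $\chi$ holds. The size of this game is at most exponential in a polynomial of $|\psi|$.

Suppose that $U$ has latency $-\ell\le0$, and that each $A_i$ with $i\ge1$ starts more than $\ell$ time units after $A_{i-1}$, in the sense of Remark 1. By Remark 2, controller has to choose $|w|\le\ell+1$. The tracks then fix $w,z_1,\dots,z_m$ one after the other. So she wins if and only if $\psi$ has a model of length at most $\ell+1$.

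Let $v_U=-2$. For $i\ge1$, let $v_{A_i}=4i$ for sensors and $v_{A_i}=-4i$ for actuators. For every $c\ge1$, the supposition above holds under $cv$ with $\ell=2c$, and under $c(v+\mathbf 1)$ with $\ell=c$.

If $\psi$ is satisfiable, then $c(v+\mathbf 1)\in W$ for all large $c$, so $v+\mathbf 1\in C$. Let $K'\ge1$ be any integer for which the implications of Theorem 1 hold. Then $K'v+K'\mathbf 1\in C$ gives $K'v\in W$. Hence $\psi$ has a model of length at most $2K'+1$. ∎

This blowup can be avoided for the question studied in [6], even if some sensors are delayed and others are not.

**Theorem 8.** *For games in which every free track is a sensor, deciding whether controller wins under every latency vector is ExpTime-complete. For each such game, there is a $D\le2^{\operatorname{poly}(|\mathcal G|)}$ such that she does so if and only if $D\mathbf 1\in W$.*

*Proof.* Hardness follows from [6] and Example 1.

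For the upper bounds, we define a game $\mathcal H$ without free tracks. Remove the free sensors, and add a synchronous sensor that carries blanks and *reports*. A report is a pair of a state and a color of $\mathcal A$. Let $p_0=0$, and let $p_1<p_2<\cdots$ be the positive positions carrying reports.

A *completion* of a play is a content for the removed sensors. It is *faithful* if there are infinitely many reports and, for each $j\ge0$, the report at $p_{j+2}$ gives the state of $\mathcal A$ after $[0,p_{j+1})$ and the greatest color entered on $[p_j,p_{j+1})$. Environment wins if the play has a faithful completion that $\mathcal A$ rejects.

His winning condition is recognized by a nondeterministic Büchi automaton of polynomial size. By determinization [12], $\mathcal H$ becomes a parity game with $D_0\le2^{\operatorname{poly}(|\mathcal G|)}$ vertices and polynomially many colors. This game can be solved in exponential time, and its winner has a positional winning strategy [7].

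Suppose that controller wins $\mathcal H$. Then she wins $\mathcal G$ under $d\mathbf 1$ for every $d\ge1$. She simulates $\mathcal H$ with $p_j=jd$ and computes the true reports from the cells she sees.

Suppose that environment wins $\mathcal H$, and fix a positional winning strategy for him. All its plays satisfy $p_{j+1}-p_j\le D_0+1$, since otherwise controller could repeat a cycle without reports forever. Let $D=2(D_0+1)$, and let $\tau$ be any strategy under $D\mathbf 1$.

Play $\tau$ against his strategy. When the report at $p_{j+2}$ arrives, fill the free sensors on $[p_j,p_{j+1})$ so as to make this report true. This is possible: the current prefix extends to a play that he wins, and a faithful completion of that play has the same state after $[0,p_j)$ as ours. Position $p$ of the free sensors is filled by the time $\tau$ moves at position $p+D$, so $\tau$ always has the information it needs.

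We obtain a faithful completion of a play won by environment. All faithful completions of one play have the same greatest colors on the intervals $[p_j,p_{j+1})$, so $\mathcal A$ rejects ours too. Thus $\tau$ is not winning, and $D\mathbf 1\notin W$. ∎

## 6 Conclusion

We have placed games under delayed control and delay games in a common model with one constant latency per channel. For ω-regular conditions and deterministic strategies, only the ratios between the latencies matter, up to a computable additive error. Hence lookahead compensates for delay at a linear rate whenever it compensates for all delays, and questions that quantify the latencies independently are decidable. The exact boundary of the cone is much harder to determine, since every downward-closed, effectively closed set occurs as a section.

Two questions remain open. First, Theorem 5 describes sections of the cones, and not the cones themselves. In particular, we do not know whether the exchange rate of a game with two free tracks can be transcendental. Second, the simulation in Lemma 3 preserves possible outcomes but not their probabilities. We do not know whether Theorem 1 has an analogue for almost sure winning with randomized strategies.
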